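# Non-Convergence of Extended Baum-Welch for Gaussian MMI Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Extended Baum-Welch (EBW) recursion for Gaussian means and variances increases the Maximum Mutual Information (MMI) objective when its constant $D$ is large enough. We show that training can nevertheless oscillate forever. Given any smooth vector field with a compact trapping set, and any accuracy, we construct a hidden Markov model with univariate Gaussians in which EBW makes designated parameters follow that field to that accuracy. This happens on open sets of training utterances and initial parameters. The objective increases at every step and tends to its supremum. All parameters stay bounded, and some auxiliary variances tend to zero. The result covers all schedules of constants above a given bound with $\sum_k 1/D_k=\infty$, and also the Woodland-Povey rule. A second construction, for a constant common to all Gaussians, works with a variance floor. There the means tend to infinity and rescaled variances follow the field. In both cases the field can be chosen so that the recognition result changes infinitely often on an open set of test utterances.

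**Index Terms:** EBW, MMI, convergence, growth transformation, variance floor

## 1. Introduction

EBW was introduced in [1] for rational functions of discrete probabilities. It was carried over to Gaussian densities in [2], and with the constants proposed in [3] it became the standard method for discriminative training of Gaussian hidden Markov models (HMMs). It was proved in [4, 5] that a single Gaussian step increases the objective when $D$ is sufficiently large. Kanevsky, Nahamoo, Sainath and Ramabhadran [6] turned from single steps to whole runs. They studied the limit points of discrete EBW, and expected their convergence analysis to extend to Gaussian EBW and to general Line Search A-Function methods. Wegmann [7] observed that the literature tacitly assumes convergence of the Gaussian parameters. His experiments suggest that they can escape to infinity while the posterior of the reference transcription tends to one.

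Escape alone need not prevent the recognizer from settling down. In this paper we show that it need not settle down. Gaussian EBW can follow an arbitrary vector field with a trapping set, to any prescribed accuracy, while increasing the exact MMI objective at every step. The examples survive small perturbations of the data and of the initial model, so no genericity assumption removes them. For a common constant $D$, a variance floor does not remove them either.

The closest positive results are the following. Ascent methods for analytic functions converge when the iterates stay in a compact subset of the domain [8]. For mirror descent with separable kernels that have closed domains, such as the entropy, convergence extends to the boundary [9]. Euclidean gradient flows of o-minimal functions do not oscillate, even at infinity [10]. Known counterexamples use a specially designed update, kernel or metric [10, 11, 12]. Here the update and the form of the objective are fixed, and we choose only the HMM and the data. Embedding arbitrary dynamics in a restricted class of systems is an idea that goes back at least to Smale [13]. Our approximation tools are the classical Bernstein polynomials and, as in [14], differences of log-sum-exp functions.

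Section 2 defines the recursion, Section 3 states the results, and Section 4 outlines the proofs. Section 5 shows that a fixed prior restores convergence for large $D$. Section 6 concludes, and the Appendix contains the detailed proofs.

## 2. Continuous EBW

### 2.1. Definition

Gaussian $j$ has parameters $\theta_j=(\mu_j,v_j)\in\Theta=\mathbb R\times(0,\infty)$. Its log density, up to a common constant, is
$$\ell_j(x)=-\frac{(x-\mu_j)^2}{2v_j}-\frac12\log v_j .$$
An *utterance* is a vector $x\in\mathbb R^T$ of frames. A *path* $w$ assigns a Gaussian $w_s$ to each frame $s$, and $p(x|w)=\exp\sum_s\ell_{w_s}(x_s)$.

A *recognizer* consists of finitely many Gaussians and two nonzero, nonnegative weight functions on paths: $\pi$ for the reference transcription and $\pi'$ for its competitors. Up to a common factor, any such weights come from an HMM whose transition graph is a tree and whose states share Gaussians. The MMI objective is the log posterior of the reference:
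$$F(\theta)=-\log(1+L(\theta)),\qquad L=\frac{\sum_w\pi'(w)p(x|w)}{\sum_w\pi(w)p(x|w)}. \tag{1}$$

Let $c_{js}=\partial F/\partial\ell_j(x_s)$. This is the numerator occupancy minus the denominator occupancy, and $|c_{js}|\le L/(1+L)$. The EBW step is
$$\mu_j^+=\frac{\sum_sc_{js}x_s+D_j\mu_j}{\sum_sc_{js}+D_j},\qquad v_j^+=\frac{\sum_sc_{js}x_s^2+D_j(\mu_j^2+v_j)}{\sum_sc_{js}+D_j}-(\mu_j^+)^2. \tag{2}$$
It is *well defined* if the denominators and the new variances are positive. The weights $\pi,\pi'$ are not trained. Writing $\Delta$ for the change in one step, we have
$$\Delta\mu_j=\frac{v_j\,\partial F/\partial\mu_j}{\sum_sc_{js}+D_j},\qquad \Delta v_j=\frac{2v_j^2\,\partial F/\partial v_j}{\sum_sc_{js}+D_j}-(\Delta\mu_j)^2. \tag{3}$$
The two numerators equal $\sum_sc_{js}(x_s-\mu_j)$ and $\sum_sc_{js}((x_s-\mu_j)^2-v_j)$.

### 2.2. Constants and floors

Given $D_*>0$, we consider schedules $(D_k)$, indexed by the iteration, with
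$$D_k\ge D_*,\qquad \sum_k1/D_k=\infty. \tag{4}$$
The second condition excludes schedules that stop the training by making the steps summable.

The *Woodland-Povey rule* [3] takes $D_j=\max(2D_j^{\min},E\gamma_j^{\rm den})$. Here $E>0$ is fixed, $\gamma_j^{\rm den}$ is the total denominator occupancy, and $D_j^{\min}$ is the least value above which the step for Gaussian $j$ is well defined.

The *floored* recursion replaces $v_j^+$ by $\max(v_j^+,1)$. Any other floor reduces to this one by scaling the data.

## 3. Non-convergence of continuous EBW

Let $X$ be a vector field that is smooth near a compact set $K$ with nonempty interior. We call $K$ a *trapping set* if, for some $\delta_1>0$,
$$y+\tau(X(y)+e)\in K\quad\text{whenever } y\in K,\ 0\le\tau\le\delta_1,\ |e|\le\delta_1 .$$
A compact domain with smooth boundary on which $X$ points strictly inward is trapping. So is a product of trapping sets. A *$\delta$-orbit* of $X$ is a sequence with
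$$y_{k+1}=y_k+\tau_k(X(y_k)+e_k),\qquad |e_k|\le\delta,\quad 0<\tau_k\le\delta,\quad \sum_k\tau_k=\infty .$$

**Theorem 1.** *Let $X$ have a trapping set $K\subset\Theta^m$, and let $\delta>0$. There are a recognizer, a nonempty open set $\mathcal X$ of utterances and $\eta>0$ with the following property. For each $x\in\mathcal X$ and $D_*>0$ there is a nonempty open set of initial parameters from which every run satisfying (4) and $|D_{j,k}/D_k-1|\le\eta$ behaves as follows.*

1. *All steps are well defined, and all means and variances stay bounded.*
2. *$F$ increases strictly at every step and tends to $0$.*
3. *The parameters $(\theta_1,\dots,\theta_m)$ form a $\delta$-orbit of $X$ in $K$.*

*The recognizer can be chosen so that the same holds for the Woodland-Povey rule with any $E>0$, the initial set depending on $E$.*

**Theorem 2.** *Let $X$ have a trapping set $K\subset\mathbb R^n$, and let $\delta>0$. There are a recognizer, a nonempty open set $\mathcal X$ of utterances and $a>0$ with the following property. For each $x\in\mathcal X$ and $D_*>0$ there is a nonempty open set of initial parameters from which every floored run with common constants $D_{j,k}=D_k$ satisfying (4) behaves as follows.*

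1. *All steps are well defined, the variances stay bounded, and the means tend to infinity.*
2. *$F$ increases strictly at every step and tends to $0$.*
3. *There is a $\delta$-orbit $(y_k)$ of $X$ in $K$ such that, for $i=1,\dots,n$ and all $k$, the variance of the $i$-th of $n$ designated Gaussians at step $k$ is within $\delta a$ of $9+a\,y_{k,i}$.*

**Corollary 1.** *In either theorem, $X$, $\delta$ and the recognizer can be chosen so that, in all the runs described there, some bounded parameter has no limit. Moreover, there are two words and a nonempty open set of test utterances on which the more likely of the two words changes infinitely often.*

These runs have no limit point inside the parameter space. They therefore do not contradict statements that concern only such limit points. They show that such statements cannot give convergence of the trained recognizer.

The oscillation in Theorem 1 is caused by the geometry of EBW. By [10, Theorem 1.1], a Euclidean gradient trajectory of a $C^1$ function definable in an o-minimal structure enters and leaves each definable set finitely many times. Both $F$ and the decision regions are definable in the real exponential field. Hence the Euclidean gradient flow of the same $F$ changes each decision only finitely often. We do not use this fact in the proofs.

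## 4. Outline of non-convergence proof

By (3), EBW is close to gradient ascent in the Fisher metric. As $L\to0$, the competing paths keep exerting forces on the parameters. These forces are small but not summable. We use auxiliary Gaussians to supply the growth of $F$ and to set the relative strengths of the forces.

For Theorem 1, each auxiliary Gaussian collapses onto one frame of the reference. We couple them in pairs through a third frame that lies far in the tails of both. This frame prevents one variance from shrinking faster than the other. A pair controls two terms of $L$, proportional to functions $A(y)$ and $B(y)$ of the remaining parameters $y$. It holds these terms in the ratio $(3+z^2):1$, where $z$ depends on $A/B$. The resulting force $-(3+z^2)\nabla\log A-\nabla\log B$ is in general not a gradient. Sums of such forces approximate any vector field.

For Theorem 2, the Gaussians come in triples whose means tend to infinity. One variance in each triple stays at or near the floor, and the objective keeps the three ratios $\mu_j^2/v_j$ nearly equal. A triple then has two inputs and two outputs. To first order, its first input affects its second output, while its second input does not affect its first output. This asymmetry again produces any vector field.

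In both cases we exhibit a region that the exact recursion (2) maps into itself.

## 5. EBW with a prior

The remedy is a standard consequence of [8]. Fix $n_0>0$ and $(\bar\mu_j,\bar v_j)\in\Theta$. Add $n_0$, $n_0\bar\mu_j$ and $n_0(\bar\mu_j^2+\bar v_j)$ to the sums $\sum c_{js}$, $\sum c_{js}x_s$ and $\sum c_{js}x_s^2$ in (2). This is I-smoothing [15] with fixed prior statistics. It is the EBW recursion for
$$\tilde F=F-n_0\sum_j\Big(\frac{(\mu_j-\bar\mu_j)^2+\bar v_j}{2v_j}+\frac12\log v_j\Big).$$

**Proposition 1.** *For every recognizer, utterance and initial point there is $D_*$ such that every unfloored run of this recursion with common constants satisfying (4) converges to a critical point of $\tilde F$.*

**Proof.** In the coordinates $(\mu_j,\log v_j)$, the function $\tilde F$ is analytic. Its superlevel sets are compact because $F\le0$. On the initial superlevel set, a step equals $D^{-1}P\nabla\tilde F+O(|\nabla\tilde F|/D^2)$, where $P=\mathrm{diag}(v_j,2)$. For large $D$ the step therefore increases $\tilde F$ by at least $c|\nabla\tilde F||\Delta\theta|\ge c'|\nabla\tilde F|^2/D$.

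By [8, Theorem 3.2], a bounded sequence converges if an analytic function increases along it by at least $c|\nabla\tilde F||\Delta\theta|$ per step, and stays constant only when the point does not move. So the run converges. Since $\sum_k|\nabla\tilde F(\theta^k)|^2/D_k<\infty$, the limit is critical. ∎

## 6. Conclusions

Growth at every step, even up to the supremum of the MMI objective, does not make Gaussian EBW converge. Large constants, generic data and a variance floor all fail to repair this, while a fixed prior with large constants succeeds.

Our recognizers are large and specially built, and their motion is very slow. The runs start where the reference already has posterior close to one. We make no claim about maximum likelihood initialization or about speech corpora. The combination of a floor with the Woodland-Povey rule is not covered.

## 7. References

[1] P. S. Gopalakrishnan, D. Kanevsky, A. Nádas and D. Nahamoo, "An inequality for rational functions with applications to some statistical estimation problems," IEEE Trans. Information Theory, 37(1), 1991.

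[2] Y. Normandin and S. D. Morgera, "An improved MMIE training algorithm for speaker-independent, small vocabulary, continuous speech recognition," Proc. ICASSP, 1991.

[3] P. C. Woodland and D. Povey, "Large scale discriminative training of hidden Markov models for speech recognition," Computer Speech and Language, 16(1), 2002.

[4] D. Kanevsky, "Extended Baum transformations for general functions," Proc. ICASSP, 2004.

[5] S. Axelrod, V. Goel, R. Gopinath, P. Olsen and K. Visweswariah, "Discriminative estimation of subspace constrained Gaussian mixture models for speech recognition," IEEE Trans. Audio, Speech and Language Processing, 15(1), 2007.

[6] D. Kanevsky, D. Nahamoo, T. Sainath and B. Ramabhadran, "Convergence of Line Search A-Function methods," Proc. Interspeech, 2011.

[7] S. Wegmann, "Approximations to the MMI criterion and their effect on lattice-based MMI," arXiv:1002.0773, 2010.

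[8] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," SIAM J. Optimization, 16(2), 2005.

[9] H. Chen, J. Fan and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.

[10] T. Do, A. Jentzen and B. Kuckuck, "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

[11] R. A. Boyles, "On the convergence of the EM algorithm," J. Royal Statistical Society B, 45(1), 1983.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," Mathematical Programming, 195, 2022.

[13] S. Smale, "On the differential equations of species in competition," J. Mathematical Biology, 3, 1976.

[14] G. C. Calafiore, S. Gaubert and C. Possieri, "A universal approximation result for difference of log-sum-exp neural networks," IEEE Trans. Neural Networks and Learning Systems, 31(12), 2020.

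[15] D. Povey and P. C. Woodland, "Minimum phone error and I-smoothing for improved discriminative training," Proc. ICASSP, 2002.

## 8. Appendix: Non-convergence proof

Notation introduced in a subsection is local to it. We write $A\asymp B$ if $A/B$ lies between two positive constants.

### 8.1. The recursion without a floor

Add three Gaussians to the $m$ given ones, and call these $m+3$ Gaussians *visible*. Their parameters form a vector $y\in\mathbb R^n$, where $n=2m+6\ge8$.

**Lemma 1.** *There is a closed ball $U\subset\Theta^3$ centered at $((-1,1),(0,1),(1,1))$ with the following property. Let $K\subset\Theta^m$ be compact, let $\varphi$ be smooth near $K\times U$, and let $\eta>0$. Let $x$ consist of $N$ copies of each of $-1,0,1$. For all large $N$ there is a positive function $G$ on the paths of visible Gaussians such that*
$$R_G(y)=\frac{\sum_wG(w)p(x|w)}{\sum_wp(x|w)}\qquad\text{satisfies}\qquad\|\log R_G-\varphi\|_{C^1(K\times U)}<\eta .$$

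**Proof.** Write $\ell_j(x)=\langle\kappa_j,(x,x^2)\rangle-\psi(\kappa_j)$, so that $\nabla\psi(\kappa_j)=(\mu_j,\mu_j^2+v_j)$. Map the three added Gaussians to two differences of their log densities. This is a map between six-dimensional spaces.

A vector in the kernel of its derivative changes all three $\kappa_j$ by the same vector $u$, and the three numbers $\langle u,\nabla\psi(\kappa_j)\rangle$ are equal. At the center the gradients are $(-1,2),(0,1),(1,2)$. They are not collinear, so $u=0$. Take $U$ inside a neighborhood on which the map is a diffeomorphism.

Let $P(y)$ be the triple of probability vectors $(e^{\ell_j(x)}/\sum_{j'}e^{\ell_{j'}(x)})_j$ for $x=-1,0,1$. It determines all the quadratic polynomials $\ell_j-\ell_{j'}$, hence the added Gaussians, hence $y$, and it does so smoothly. Using a cutoff, we obtain a positive smooth function $g$ on the closed product of three simplices with $g\circ P=e^\varphi$ near $K\times U$.

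Let $G(w)$ be the value of $g$ at the empirical frequencies of $w$ in the three blocks. Then $R_G=(B_Ng)\circ P$, where $B_Ng=\mathbb E\,g(k/N)$ is the Bernstein polynomial and $k$ consists of three independent multinomial vectors. Its derivative along an edge direction $\mathbf e_j-\mathbf e_{j'}$ of one simplex is
$$\mathbb E\,N\big[g((k'+\mathbf e_j)/N)-g((k'+\mathbf e_{j'})/N)\big],$$
where $k'$ has one draw fewer in that block. Chebyshev's inequality now gives $B_Ng\to g$ in $C^1$. ∎

**The recognizer.** Extend $X$ by the linear field pointing to the center of $U$, and write $K$ for the trapping set $K\times U$. Put
$$\Gamma(y)=\mathrm{diag}(v_j,2v_j^2),\qquad q=-\tfrac38\Gamma^{-1}X .$$
Fix a small $\varepsilon>0$ and let $\eta=\varepsilon^3$. For each of the $2n$ indices $i=(l,\pm)$, $1\le l\le n$, define
$$\alpha_i(y)=\pm y_l,\qquad \beta_i(y)=\alpha_i(y)\mp q_l(y).$$

For each $i$, introduce Gaussians $i1,i2$ and frames $b_{i1},b_{i2},b_{i3}$ with nominal values $0,0,1$. Introduce also a Gaussian $0$, a frame $b_0$ with nominal value $0$, and the $3N$ frames of Lemma 1.

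The reference paths have weight 1. They use Gaussian $0$ at $b_0$, Gaussian $i1$ at $b_{i1}$ and $b_{i3}$, and Gaussian $i2$ at $b_{i2}$. On the $3N$ remaining frames they use arbitrary visible Gaussians.

Fix a visible Gaussian $*$. A competing path is obtained from a reference path by putting $*$ at $b_0$ and making exactly one of the following changes, for a single $i$:

1. put $*$ at $b_{i1}$, with weight $G_{i1}$;
2. put $*$ at $b_{i2}$, with weight $G_{i2}$;
3. put $i2$ at $b_{i3}$, with weight 1.

The weights $G_{ir}$ depend on the last $3N$ entries of the path. Put $\omega=e^{-\ell_0(b_0)}$ and $W=e^{\ell_*(b_0)}$. Then
$$L=\omega\sum_i\Big(A_ie^{-\ell_{i1}(b_{i1})}+B_ie^{-\ell_{i2}(b_{i2})}+We^{\ell_{i2}(b_{i3})-\ell_{i1}(b_{i3})}\Big), \tag{5}$$
where $A_i=We^{\ell_*(b_{i1})}R_{G_{i1}}$ and $B_i=We^{\ell_*(b_{i2})}R_{G_{i2}}$. By Lemma 1 we can choose $N$ and the weights so that, for the nominal utterance,
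$$\|\log A_i-\log4-\varepsilon\alpha_i\|_{C^1(K)}<\eta,\qquad \|\log B_i+\tfrac12-\varepsilon\beta_i\|_{C^1(K)}<\eta. \tag{6}$$
Let $\mathcal X$ be a neighborhood of the nominal utterance, of radius at most $\eta$, on which (6) holds.

**The invariant region.** Attach to the run a number $t\ge t_0$, updated by
$$t^+=t(1+h),\qquad h=\omega/(Dt),$$
where $D=D_k$. Let $f_{i1},f_{i2},f_{i3}$ be $t$ times the three terms in parentheses in (5). Let $\bar f$ be the sum of all the $f_{ir}$, so that $L=\omega\bar f/t$.

When discussing one pair we drop $i$. For $r=1,2$ put
$$\sigma=(v_1v_2)^{1/4},\qquad z_r=\frac{\mu_r-b_r}{\sqrt{v_r}},\qquad Q_r=\frac{(b_3-\mu_r)^2}{v_r},\qquad \lambda=f_3Q_1,$$
$$\xi=(\xi_0,\xi_1,\xi_2)=\Big(\log(t\sigma),\ \frac{\mu_1-b_1}{\sigma},\ \frac{\mu_2-b_2}{\sigma}\Big),$$
$$\xi^*(y)=\Big(-\varepsilon\alpha+\tfrac13\varepsilon(\alpha-\beta),\ 0,\ 1+\tfrac23\varepsilon(\alpha-\beta)\Big),\qquad e=\xi-\xi^*(y).$$
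Also let $z_0=(\mu_0-b_0)/\sqrt{v_0}$. The region $\mathcal R$ consists of the states $(\theta,t)$ with
$$t\ge t_0,\qquad y\in K,\qquad |z_0|\le1,\qquad \omega t^2\le D_*,$$
and, for every pair,
$$\|e\|_\infty\le\varepsilon^{3/2},\qquad 1\le\lambda\le3,\qquad \tfrac12\le v_1/v_2\le2 .$$

In this subsection, implied constants depend only on $X$ and $K$. We choose $t_0$ last, depending on the recognizer and on $D_*$. Quantities that tend to zero uniformly as $t\to\infty$ can thus be included in $O(\eta)$.

**Lemma 2.** *Let $\varepsilon$ be small and $t_0$ large. A step from $\mathcal R$ with $D\ge D_*$ and $|D_j/D-1|\le\eta$ is well defined and stays in $\mathcal R$. It satisfies $L^+<L$, $\omega^+\ge(1-O(h))\omega$, and*
$$\Delta y=h\varepsilon^2\big(X(y)+O(\sqrt\varepsilon)\big). \tag{7}$$

**Proof.** *Estimates in $\mathcal R$.* We have $h\le t^{-3}$, $v_r\asymp t^{-2}$, $\mu_r-b_r=O(1/t)$, $Q_r\asymp t^2$ and $f_3\asymp t^{-2}$. The identity
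$$\log f_3=\log(tW)+\tfrac12(Q_1-Q_2)+\tfrac12\log(v_1/v_2) \tag{8}$$
gives $Q_1-Q_2=O(\log t)$. Hence $Q_2/Q_1=1+O(\eta)$, $v_1/v_2=1+O(\eta)$ and $z_r=\xi_r+O(\eta)$. By (6),
$$f_1=4e^{\varepsilon\alpha+\xi_0+\xi_1^2/2}+O(\eta),\qquad f_2=e^{\varepsilon\beta+\xi_0+(\xi_2^2-1)/2}+O(\eta).$$
Put $\rho=\frac14\big(f_1(1-\xi_1^2)+f_2(1-\xi_2^2)\big)$. Expanding at $\xi=(0,0,1)$ gives, with errors $O(\varepsilon^2)$,
$$f_1=4+\tfrac43\varepsilon(\alpha-\beta)+4e_0,\qquad f_2=1+e_0+e_2,\qquad \rho=1+e_0-\tfrac12e_2. \tag{9}$$
In particular $\bar f=10n+O(\varepsilon)$. Also $L\le\eta$ and $|\sum_sc_{js}|\le TL=T\bar fhD\le\eta D$. For every Gaussian, therefore,
$$\frac{\omega/t}{(1+L)(D_j+\sum_sc_{js})}=h(1+O(\eta)). \tag{10}$$

*Visible Gaussians.* By (3), (5), (6) and (10),
$$\Delta y=-h\varepsilon\,\Gamma\sum_i\big(f_{i1}\nabla\alpha_i+f_{i2}\nabla\beta_i\big)+O(h\eta).$$
Substitute (9). The terms $4\nabla\alpha_i+\nabla\beta_i$ cancel between $(l,+)$ and $(l,-)$, and $\sum_i(\alpha_i-\beta_i)\nabla\alpha_i=2q$. This leaves $-\frac83h\varepsilon^2\Gamma q+O(h\varepsilon^{5/2})$, which is (7). Since $K$ is trapping, $y^+\in K$.

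*The variables $\xi$.* In a pair, (3) and (10) give
$$\begin{aligned}\Delta\mu_r/\sigma&=h(-f_r\xi_r+O(\eta)),\\ \Delta\log v_1&=h(-f_1(1-\xi_1^2)+\lambda+O(\eta)),\\ \Delta\log v_2&=h(-f_2(1-\xi_2^2)-\lambda+O(\eta)).\end{aligned} \tag{11}$$
The term $\lambda$ cancels in $\Delta\log\sigma$, so
$$\Delta\xi=h\big(1-\rho,\ \xi_1(\rho-f_1),\ \xi_2(\rho-f_2)\big)+O(h\eta).$$
By (7), $\Delta\xi^*=O(h\varepsilon^3)$. Using (9), we obtain
$$\Delta e=h\big(-e_0+\tfrac12e_2,\ -3e_1,\ -\tfrac32e_2\big)+O(h\varepsilon^2).$$
Thus $\|e^+\|_\infty\le(1-h/2)\|e\|_\infty+O(h\varepsilon^2)\le\varepsilon^{3/2}$.

*The variable $\lambda$.* From (11),
$$\Delta Q_1=hQ_1(4-\lambda+O(\varepsilon)),\qquad \Delta Q_2=hQ_1(\lambda+O(\varepsilon)).$$
By (8), both $\Delta\log f_3$ and $\Delta\log\lambda$ have the form
$$hQ_1(2-\lambda+O(\varepsilon)),\qquad\text{where } hQ_1=O(1/t). \tag{12}$$
So $\lambda$ moves by $O(1/t)$. It increases if $\lambda\le3/2$ and decreases if $\lambda\ge5/2$. Hence $\lambda^+\in[1,3]$. The ratio $v_1/v_2=1+O(\eta)$ changes by $O(h)$, so it stays in $[\frac12,2]$.

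*Gaussian 0.* Its only nonzero coefficient is $L/(1+L)$, at $b_0$. For a number $\gamma=h\bar f(1+O(\eta))\ge10h$, formula (2) gives exactly
$$v_0^+=(1-\gamma)(1+\gamma z_0^2)v_0,\qquad (z_0^+)^2=\frac{(1-\gamma)z_0^2}{1+\gamma z_0^2}\le(1-\gamma)z_0^2 .$$
Since $\omega^2=v_0e^{z_0^2}$, it follows that
$$(1-O(h))\omega\le\omega^+\le\sqrt{1-\gamma}\;\omega\le e^{-5h}\omega .$$
Neither $|z_0|$ nor $\omega t^2$ increases. We have shown that the new state lies in $\mathcal R$. All variances changed by a factor $1+O(h)$, so the step is well defined.

*Growth.* By (11), $\Delta(z_1^2)=O(h\varepsilon)$ and $\Delta z_2=h(\lambda/2-1+O(\varepsilon))$. Now use $f_1=tA\sqrt{v_1}e^{z_1^2/2}$, $f_2=tB\sqrt{v_2}e^{z_2^2/2}$ and (12). With errors $O(h\varepsilon)$,
$$\Delta f_1=h(2\lambda-4),\qquad \Delta f_2=0,\qquad \Delta f_3=h\lambda(2-\lambda).$$
The sum is $-h(\lambda-2)^2$, so $\Delta\bar f\le O(h\varepsilon)$. Since $L=\omega\bar f/t$, we conclude that $\Delta\log L\le-5h+O(h\varepsilon)<0$. ∎

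**Proof of Theorem 1.** We first find initial points. Set $t=t_0$, take $y$ in the interior of $K$, and take $\mu_0=b_0$ with $v_0$ very small. In each pair, choose $\sigma,\mu_1,\mu_2$ so that $e=0$. Now vary $v_1/v_2$ with $\sigma$ fixed. By (8), $\lambda>3$ when the ratio is $\frac12$, and $\lambda<1$ when it is $2$. Some intermediate ratio gives $\lambda=2$. All conditions on $\theta$ in the definition of $\mathcal R$ then hold strictly, so they hold on an open set.

By Lemma 2, a run from this set stays in $\mathcal R$. It is therefore bounded, and it increases $F$ at every step.

Suppose that $\sum_kh_k<\infty$. Then $t_k$ is bounded and $\omega_k$ is bounded away from zero. So $h_k\ge c/D_k$, contradicting (4). Hence $\sum_kh_k=\infty$, $t_k\to\infty$ and $L\to0$. For small $\varepsilon$, (7) gives a $\delta$-orbit with $\tau_k=\varepsilon^2h_k$.

For the Woodland-Povey rule, let $T$ be the present number of frames and take an integer $P\ge T/\eta$. For each Gaussian append $P$ frames on which every path uses that Gaussian. This changes neither $F$ nor (2), and it gives $P\le\gamma_j^{\rm den}\le(1+\eta)P$. Use the region with $D_*=EP/2$. By Lemma 2, $D_j^{\min}\le D_*$ throughout $\mathcal R$. The rule therefore selects $D_j=E\gamma_j^{\rm den}$, and the argument above applies with $D_k=EP$. ∎

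### 8.2. The recursion with a floor

We first describe the differential equation that the run will follow. Let $\mathcal C$ be the cone of triples $\xi=(\xi_0,\xi_1,\xi_2)$ with $0<\xi_0<\min(\xi_1,\xi_2)$. Put
$$H_j(\xi)=\xi_0-\xi_0^2/\xi_j,\qquad j=1,2 .$$
We use $n+1$ triples, indexed by $i=0,\dots,n$, and apply $H$ to each. Given a function $M_0$ of the variables $\zeta_{ij}$, put $f_{ij}=(\partial M_0/\partial\zeta_{ij})(H(\xi))$. Define a vector field $V$ on $\mathcal C^{n+1}$ by
$$V_i(\xi)=\Big(\sum_{j=1,2}f_{ij}\big(1-2\xi_{i0}/\xi_{ij}\big),\ f_{i1},\ f_{i2}\Big)-(\xi_{i0},\xi_{i1},\xi_{i2}). \tag{13}$$
"Homogeneous" will mean positively homogeneous of degree one.

**Lemma 3.** *Let $X$ have a trapping set $K\subset\mathbb R^n$, and let $\delta>0$. There are $\varepsilon,a\in(0,1)$, a homogeneous function $M_0$, a trapping set $\mathcal K\subset\mathcal C^{n+1}$ for $V$, and an affine map $y:\mathcal K\to K$ with the following properties. Near $H(\mathcal K)$, the function $M_0$ is smooth and positive and has positive partial derivatives. On $\mathcal K$, for $1\le i\le n$,*
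$$|\dot y-\varepsilon X(y)|\le\delta\varepsilon,\qquad \big|(\xi_{i2}/\xi_{i0})^2-9-ay_i\big|\le\delta a,\qquad \big|H_{i2}(\xi)-\tfrac23-\tfrac2{27}ay_i\big|\le\delta a, \tag{14}$$
*where the dot denotes the derivative along $V$.*

**Proof.** Extend $X$ from a neighborhood of $K$ to a compactly supported field. Let $\varepsilon$ be small and put $a=\varepsilon^2$.

A single triple is at rest when $\xi=(1,2,3)$ and $f=(2,3)$. Write $\xi=(1,2,3)+\chi$ and $f=(2,3)+\phi$. Up to terms of second order in $(\chi,\phi)$,
$$\dot\chi=\big(\tfrac13\phi_2-5\chi_0+\chi_1+\tfrac23\chi_2,\ \phi_1-\chi_1,\ \phi_2-\chi_2\big),\qquad H=\big(\tfrac12+\tfrac14\chi_1,\ \tfrac23+\tfrac13\chi_0+\tfrac19\chi_2\big). \tag{15}$$

For the moment omit triple $0$. In place of $M_0$ use the inhomogeneous function
$$\Psi(\zeta)=\sum_{i=1}^n\Big[2\zeta_{i1}+3\zeta_{i2}+\tfrac{45}{16}(\zeta_{i2}-\tfrac23)^2+\tfrac{19}{18}\varepsilon a\,(\zeta_{i1}-\tfrac12)X_i(\hat y)\Big],\qquad \hat y_i=\tfrac{27}{2a}(\zeta_{i2}-\tfrac23).$$
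Introduce coordinates
$$y_i=\tfrac6{19a}(3\chi_{i0}+7\chi_{i2}),\qquad r_i=\chi_{i2}-5\chi_{i0},\qquad p_i=\chi_{i1}-\tfrac{19}{18}\varepsilon aX_i(y).$$
Consider the set where $y\in K$, $|r_i|\le\varepsilon^{3/4}a$ and $|p_i|\le\varepsilon^{3/2}a$. There $\chi_{i1}=O(\varepsilon a)$ and
$$(\chi_{i0},\chi_{i2})=\tfrac1{12}ay_i\,(1,5)+O(\varepsilon^{3/4}a).$$
This gives the last two bounds in (14), and also $\hat y=y+O(\varepsilon^{3/4})$. Differentiating $\Psi$, we find
$$\phi_{i1}=\tfrac{19}{18}\varepsilon aX_i(y)+O(\varepsilon^{7/4}a),\qquad \phi_{i2}=\tfrac{15}8\chi_{i0}+\tfrac58\chi_{i2}+O(\varepsilon^2a).$$
By (15), $\dot\chi_{i0}=\frac78r_i+\chi_{i1}$ and $\dot\chi_{i2}=-\frac38r_i$, with errors $O(\varepsilon^2a)$. Hence
$$\dot y=\varepsilon X(y)+O(\varepsilon^{3/2}),\qquad \dot r_i=-\tfrac{19}4r_i+O(\varepsilon a),\qquad \dot p_i=-p_i+O(\varepsilon^{7/4}a). \tag{16}$$
For small $\varepsilon$ this gives the first bound in (14). It also shows that the set is trapping. Indeed, $y$ is affine and $K$ is trapping, while $r_i$ and $p_i$ move strictly inward at their bounds. Fix such an $\varepsilon$.

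Triple $0$ now restores homogeneity. For large $\Lambda$ put
$$\omega=\frac{2\zeta_{01}+3\zeta_{02}}{3\Lambda},\qquad M_0=3\Lambda^2\omega+\omega\,\Psi\big((\zeta_{ij})_{i\ge1}/\omega\big).$$
Restrict triple $0$ to $\Lambda((1,2,3)+\chi)$ with $\|\chi\|_\infty\le1/\Lambda$. Then $\omega=1+O(1/\Lambda)$, so (16) remains valid for large $\Lambda$. Also $(f_{01},f_{02})=\Lambda(2,3)(1+O(\Lambda^{-2}))$. By (15), triple $0$ obeys
$$\dot\chi=(-5\chi_0+\chi_1+\tfrac23\chi_2,\ -\chi_1,\ -\chi_2)+O(\Lambda^{-2}).$$
This field points strictly inward on every face of the box. Let $\mathcal K$ be the product of the box with the previous set. The positivity statements follow from the formulas for $M_0$ and the $f_{ij}$. ∎

**Lemma 4.** *Let $M$ be smooth and homogeneous on $\mathbb R^p\setminus\{0\}$, $p\ge2$, and let $\eta>0$. There are positive numbers $\kappa,\eta',R$, a finite index set divided into $p$ blocks, and nonempty families $\mathcal A,\mathcal B$ of its subsets, with the following property. Put*
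$$G(z)=\log\sum_{I\in\mathcal B}\exp\sum_{s\in I}z_s-\log\sum_{I\in\mathcal A}\exp\sum_{s\in I}z_s .$$
*Suppose that $Z\in\mathbb R^p$, $|Z|\ge R$, and $|z_s-Z_l|\le\eta'|Z|$ for every $l$ and every $s$ in block $l$. Then*
$$|G(z)/\kappa-M(Z)|\le\eta|Z|,\qquad \Big|\frac1\kappa\sum_{s\in\text{block }l}\frac{\partial G}{\partial z_s}-\frac{\partial M}{\partial Z_l}\Big|\le\eta .$$

**Proof.** For large $C$, both $C|Z|+M(Z)$ and $C|Z|$ are convex and positive away from the origin. Let $g$ be either of them. It is the support function of a compact convex set $B$ with nonempty interior. For $Z\neq0$, the unique maximizer of $\langle b,Z\rangle$ on $B$ is $\nabla g(Z)$. By compactness there is $0<\eta_1\le\eta/4$ such that
$$b\in B,\quad \langle b,Z\rangle\ge g(Z)-\eta_1|Z|\quad\Longrightarrow\quad|b-\nabla g(Z)|\le\eta/4. \tag{17}$$

Choose an integer $R_0$ such that both sets $B$ lie in $[-R_0,R_0]^p$. Choose an integer $\kappa$ such that $B\cap\kappa^{-1}\mathbb Z^p$ is $\eta_1/4$-dense in each $B$. Take blocks of size $N=2\kappa R_0$. For a subset $I$, put $b_l(I)=|I\cap\text{block }l|/\kappa-R_0$. The family associated with $g$ consists of the subsets with $b(I)\in B$.

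If $pN\eta'\le\kappa\eta_1/4$, then
$$\Big|\frac1\kappa\sum_{s\in I}z_s-\langle b(I),Z\rangle-R_0\sum_lZ_l\Big|\le\eta_1|Z|/4 .$$
A subset that violates the hypothesis of (17) thus has weight at most $e^{-\kappa\eta_1|Z|/4}$ times the largest weight. For large $|Z|$, the weighted mean of $b(I)$ is therefore within $\eta/2$ of $\nabla g(Z)$. Likewise, $\kappa^{-1}$ times the logarithm of the total weight is within $\eta|Z|/2$ of $g(Z)+R_0\sum_lZ_l$. Subtracting the results for the two choices of $g$ proves the lemma. ∎

**The recognizer.** Fix $M_0$ and $\mathcal K$ from Lemma 3. Introduce Gaussians $ij$ for $0\le i\le n$ and $j=0,1,2$. Within a triple we drop $i$. For $j=1,2$ put
$$d_j=\ell_j(0)-\ell_0(0),\qquad \zeta_j=\mu_0/v_0-\mu_j/v_j .$$
For bounded $x$ and variances at least 1,
$$\ell_j(x)-\ell_0(x)=d_j-x\zeta_j+O(1). \tag{18}$$

Let $Z=(d_{ij},\,d_{ij}+\zeta_{ij})\in\mathbb R^{4n+4}$. On a conical neighborhood of $\{d=0,\ \zeta\in H(\mathcal K)\}$ define
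$$M(Z)=M_0(\zeta)-\frac{|d|^2}{2M_0(\zeta)} .$$
Extend $M$ to a smooth homogeneous function by a cutoff on the sphere. Apply Lemma 4 with a small $\eta$, and regard its indices as frames.

Frames in the block of $d_{ij}$ have nominal value $0$. Frames in the block of $d_{ij}+\zeta_{ij}$ have nominal value $-1$. A subset $I$ defines a path: on these two blocks it uses Gaussian $ij$ at the frames in $I$ and Gaussian $i0$ at the others. Let $\pi$ and $\pi'$ be the indicators of $\mathcal B$ and $\mathcal A$. Then $-\log L=G(z)$, where $z_s=\ell_{ij}(x_s)-\ell_{i0}(x_s)$. Let $\mathcal X$ be a sufficiently small neighborhood of the nominal utterance.

**The invariant region.** Attach to the run a number $t\ge t_0$, updated by
$$t^+=t+\vartheta,\qquad \vartheta=\frac{\kappa L}{(1+L)D},$$
and put $h=\vartheta/t$. In each triple define
$$u_j=\mu_j+\frac{v_j}{\mu_j},\qquad \nu=\frac{\mu_0\mu_1\mu_2}{u_1u_2},\qquad \xi=\frac{(\nu,u_1,u_2)}t,\qquad \Phi=\sum_{j=0}^2\log\frac{u_j}{\mu_j}.$$
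The region $\mathcal R$ consists of the states with $t\ge t_0$, all $\mu_j>0$, all $v_j\ge1$, the full vector $\xi$ in $\mathcal K$, and, in every triple,
$$|(d_1,d_2)|\le\sqrt\eta\,t,\qquad \Phi\le3(1+\eta)/\nu^2 .$$

Implied constants now depend only on $M_0$ and $\mathcal K$, unless stated otherwise. Again $t_0$ is chosen last.

**Lemma 5.** *Let $\eta$ be small and $t_0$ large. In $\mathcal R$ we have $L\le e^{-ct}$ for some $c>0$, and*
$$\mu_j=t(\xi_j+O(\eta)),\qquad v_j=(\xi_j/\xi_0)^2+O(\eta),\qquad \zeta=t(H(\xi)+O(\eta)). \tag{19}$$
*A floored step from $\mathcal R$ with a common constant $D\ge D_*$ is well defined, stays in $\mathcal R$, and satisfies $L^+<L$ and*
$$\Delta\xi=h(V(\xi)+O(\eta)). \tag{20}$$

**Proof.** *Estimates in $\mathcal R$.* The bound on $\Phi$ gives $u_j/\mu_j=1+v_j/\mu_j^2=1+O(t^{-2})$. Hence $\mu_j=t\xi_j(1+O(t^{-2}))$ and $v_j=O(1)$ for $j=0,1,2$. The bound on $d$ then gives
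$$\mu_j^2/v_j=\mu_0^2/v_0+O(t),\qquad \nu^2\Phi/3=v_0+O(1/t). \tag{21}$$
So $v_0=1+O(\eta)$, and (19) follows. In particular, $v_1$ and $v_2$ are bounded away from the floor.

Since $|Z|\asymp t$, (18) shows that Lemma 4 applies for all $x\in\mathcal X$. It gives $L\le e^{-ct}$. Thus $\vartheta$ is smaller than any fixed power of $1/t$, and the step is well defined.

Write
$$\frac1D\sum_sc_{js}\,(1,x_s,x_s^2)=\vartheta\,(C_j,S_j,R_j).$$
These coefficients are $O(1)$, and in each triple $\sum_jC_j=\sum_jS_j=0$ exactly. For $j=1,2$, Lemma 4 and (19) give
$$C_j=-d_j/M_0(\zeta)+O(\eta),\qquad S_j=-f_j+O(\eta), \tag{22}$$
with $f_j$ as in (13).

*The variables $\xi$.* Before flooring, (2) gives exactly
$$\mu_j^+=\frac{\mu_j+\vartheta S_j}{1+\vartheta C_j},\qquad u_j^+=\frac{\mu_j^2+v_j+\vartheta R_j}{\mu_j+\vartheta S_j}.$$
The second expression does not contain $C_j$, and the $C_j$ cancel to first order in the product of the means. With errors $O(\vartheta/t^2)$,
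$$\Delta\log u_j=-\vartheta S_j/\mu_j,\qquad \Delta\log(\mu_0\mu_1\mu_2)=\vartheta\sum_{j=0}^2S_j/\mu_j. \tag{23}$$
Flooring can affect only $v_0$, on which $\xi$ does not depend. By (22) and (23),
$$\Delta u_j=\vartheta(f_j+O(\eta))\quad(j=1,2),\qquad \Delta\nu=\vartheta\Big(\sum_{j=1,2}f_j(1-2\xi_0/\xi_j)+O(\eta)\Big).$$
Dividing the new values by $t^+$ gives (20). Since $\mathcal K$ is trapping, $\xi^+\in\mathcal K$.

*The bound on $\Phi$.* Suppose first that $v_0$ is not floored in this step. Then (23) gives
$$\Delta\Phi=-\frac{2\vartheta}t\Big(\sum_{j=1,2}f_j\Big(\frac1{\xi_0}-\frac1{\xi_j}\Big)+O(\eta)\Big)\le-c\,\vartheta/t,$$
because $f_j>0$ and $\xi_0<\xi_j$ on $\mathcal K$. The bound $3(1+\eta)/\nu^2$ changes by only $O(\vartheta/t^3)$, so it continues to hold.

If $v_0$ is floored, then $v_0=1+O(\vartheta t^2)$ before the step. By (21), $\nu^2\Phi/3=1+O(1/t)$. The step changes this quantity by an exponentially small amount, so the bound again holds.

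*The bound on $d$.* Put
$$g_j=S_j-C_j\mu_j,\qquad g_j'=C_j(\mu_j^2-v_j)-2\mu_jS_j+R_j .$$
By (3),
$$\Delta\mu_j=\vartheta g_j+O(\vartheta^2t),\qquad \Delta v_j=\iota_j\vartheta g_j'+O(\vartheta^2t^2). \tag{24}$$
Here $\iota_1=\iota_2=1$, and $\iota_0\in[0,1]$ accounts for the floor. Let $Q=\mu_0^4/(2v_0^2)\asymp t^4$. By (21) and (24), $\Delta\ell_j(0)=\vartheta Q(\iota_jC_j+O(1/t))$. Since $C_0=-C_1-C_2$, (22) gives, for $d=(d_1,d_2)^T$,
$$\Delta d=\vartheta Q\Big(-\frac1{M_0}\begin{pmatrix}1+\iota_0&\iota_0\\ \iota_0&1+\iota_0\end{pmatrix}d+O(\eta)\Big).$$
The matrix is symmetric with eigenvalues in $[1,3]$, and $M_0=M_0(\zeta)\asymp t$. For small $\eta$, therefore,
$$|d^+|\le(1-\vartheta Q/M_0)\sqrt\eta\,t+O(\eta)\vartheta Q\le\sqrt\eta\,t .$$
This completes the proof that $\mathcal R$ is invariant.

*Growth.* We have $\partial G/\partial\mu_j=\kappa g_j/v_j$ and $\partial G/\partial v_j=\kappa g_j'/(2v_j^2)$. The second derivatives of $G$ in the parameters are $O(t^4)$, with a constant depending on the recognizer. By (24), summing over all Gaussians,
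$$\Delta G=\kappa\vartheta\sum\Big(\frac{g_j^2}{v_j}+\iota_j\frac{(g_j')^2}{2v_j^2}\Big)+O(\vartheta^2t^8).$$
In any triple, $g_1+g_1'/\mu_1=-S_1+O(1/t)=f_1+O(\eta)$ is bounded below by a positive constant. Hence so is the displayed sum. Since $\vartheta t^8$ is uniformly small for large $t_0$, we obtain $\Delta G>0$, that is, $L^+<L$. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $\delta/2$, and build the recognizer above. Choose $\xi^0$ in the interior of $\mathcal K$. In each triple set
$$\mu_j=t_0\xi_j^0,\qquad v_j=(1+\eta/2)(\mu_j/\mu_0)^2,\qquad j=0,1,2 .$$
At $t=t_0$ we then have $\xi=\xi^0+O(t_0^{-2})$, $d=O(1)$ and $\nu^2\Phi/3=1+\eta/2+O(t_0^{-2})$. All conditions on $\theta$ in the definition of $\mathcal R$ hold strictly, so they hold on an open set.

By Lemma 5, a run from this set stays in $\mathcal R$ and increases $F$ at every step. If $t_k$ were bounded, the run would stay in a compact set of parameters. Then $\vartheta_k\ge c/D_k$, and (4) would force $t_k\to\infty$. So $t_k\to\infty$, and hence $\sum_kh_k=\infty$ and $L\to0$. Together with (19), this proves statements 1 and 2.

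For statement 3, designate the Gaussians $i2$, $1\le i\le n$, and put $y_k=y(\xi^k)$. The numbers $\varepsilon$ and $a$ were fixed before $\eta$. For sufficiently small $\eta$, (14) and (20) show that $(y_k)$ is a $\delta$-orbit with $\tau_k=\varepsilon h_k$. The estimate on the variances follows from (14) and (19). ∎

### 8.3. Recognition results

**Proof of Corollary 1.** Consider the planar field
$$X(y)=(1-|y|^2)y+(-y_2,y_1)$$
with the trapping set $\frac12\le|y|\le2$. Along a $\delta$-orbit, the polar angle increases by $\tau_k(1+O(\delta))$ at step $k$. For small $\delta$, each of the inequalities $y_1-y_2\ge\frac12$ and $y_1-y_2\le-\frac12$ therefore holds infinitely often.

In each case below we add two words with equal priors. They have fewer than $T$ frames, so they do not affect $F$.

Without a floor, apply Theorem 1 with $m=2$ and $y=(\mu_1,\mu_2)$. On the variances use the field $\dot v_j=1-v_j$ and the trapping intervals $|v_j-1|\le\beta$, with $\beta$ small. Then $\mu_1-\mu_2$ has no limit. Take the two one-frame words given by Gaussians 1 and 2. For $3<x<4$ their log likelihood ratio is
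$$(\mu_1-\mu_2)\Big(x-\frac{\mu_1+\mu_2}2\Big)+O(\beta).$$
The second factor exceeds 1, so the ratio changes sign infinitely often.

With a floor, apply Theorem 2 with $n=2$, and use the notation of Section 8.2. For small $\delta$, the difference $v_{12}-v_{22}$ has no limit. Take the two-frame words $(12,20)$ and $(10,22)$, and test frames within $\delta a$ of $-1$. Choose $\eta$ so small that all errors $O(\sqrt\eta)$ are below $\delta a$. By (14), (18) and (19), the log likelihood ratio of the two words is
$$ta\Big(\tfrac2{27}(y_1-y_2)+O(\delta)\Big),$$
with an absolute implied constant. For small $\delta$, its upper limit along the run is $+\infty$ and its lower limit is $-\infty$. ∎
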